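\documentclass[a4paper,10pt]{article}
\usepackage[top=3cm,bottom=3cm,left=2.2cm,right=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{hyperref}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\abs}[1]{\vert #1 \vert}
\newcommand{\norm}[1]{\Vert #1 \Vert}
\DeclareMathOperator{\supp}{supp}

\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{rem}[theo]{Remark}

\title{Soft Recovery of Thermal Sources Through a Single Sensor Reading}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short and elementary proof of the guarantee of Flinth and Hashemi for thermal source localization by total variation minimization. It inspects one sensor close to the source and applies the triangle inequality. We obtain the original error bounds, with and without noise, and the number of sensors needed drops from quadratic to logarithmic in the sparsity. We further show that for late sampling times, the original noisy statement needs an additional condition on the grid, which we determine up to a constant.
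\end{abstract}

\section{Introduction}

Locating heat sources from a few temperature readings is a task which arises, for instance, in the monitoring of processors and of the environment. When the sources are point-like, a natural estimate is the measure of least total variation ($TV$) which explains the readings. This note is concerned with the question why such an estimate has mass close to the true sources.

\subsection{Previous Works and Literature Review}

Let us recall the works closest to ours. Ranieri et al.\ \cite{RCLV} study the sampling of diffusion fields generated by point sources, and Li, Osher and Tsai \cite{LOT} recover such sources by $\ell_1$-minimization. More recently, Liu and Zuazua \cite{LZ} bound the error of $TV$-minimization when the data are moments of the field.

For a sampled Gaussian kernel, Bernstein and Fernandez-Granda \cite{BF} prove exact recovery of separated sources on the line, and McDonald et al.\ \cite{MBF} extend this to the plane. Their dual certificates are built from two, respectively three, samples close to each source. Samples near the sources also play a role in the analysis of positive measures on an interval by Eftekhari et al.\ \cite{ETTTT}.

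Flinth \cite{F} instead aims at \emph{soft recovery}, meaning that every minimizer has a support point near a given source. Flinth and Hashemi \cite[Theorem 2.7]{FH} prove such a guarantee for positive thermal sources in the plane, with no separation assumption. Their proof is the only one we know of. It embeds the measures in a Hilbert space, computes the adjoint of the measurement operator there, and invokes the certificate theorem of \cite{F}, which is first extended to noisy data. The certificate is then constructed by approximating an off-grid Gaussian with on-grid ones, using the Fourier transform and Jackson kernels.

\subsection{Contributions}

Our main contribution is a proof which needs none of these tools and relies on no outside result. The observation behind it is that the Gaussian centered at the source does not have to be approximated. It suffices to find a support point close to a \emph{sensor} which in turn is close to the source. We keep three simple ingredients of \cite{FH}: the bound on the residual, the use of positivity to discard the other sources, and the estimate of an integral by the $TV$-norm times a maximum over the support. Working only with nearby samples is in the spirit of \cite{BF,MBF}.

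Secondly, the argument works on much coarser grids. This answers the question in \cite[Remark 2.8]{FH} whether the quadratic dependence on the sparsity can be improved.

Finally, we make a correction. If its implied constant is absolute, the noisy half of \cite[Theorem 2.7]{FH} is false when the sampling time is large compared to the number of sensors per row. We prove it outside this regime and give a counterexample inside it. The noiseless half holds as stated.

\section{Problem Formulation and Theoretical Analysis}

\subsection{Problem Formulation}

We use the setting of \cite{FH}. The initial heat distribution is
\begin{align*}
  \mu_0=\sum_{i=1}^s c_i\delta_{p_i},\qquad p_i\in\R^2,\quad c_i>0,\quad \sum_{i=1}^s c_i=1 .
\end{align*}
We fix an index $i_0$, abbreviate $q=p_{i_0}$ and $c=c_{i_0}$, and assume the following:
\begin{itemize}
  \item The source $q$ lies in $[-1/2,1/2]^2$.
  \item The sensors form the grid $\calS=\{n/m : n\in\{-m,\dots,m\}^2\}$, where $m\in\N$. They are read at time $t=2\Lambda>0$.
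\end{itemize}
With the kernel $G(x,t)=(4\pi t)^{-1}e^{-\abs{x}^2/(2t)}$ of \cite{FH}, a finite signed Radon measure $\mu$ produces the readings
\begin{align}\label{eq:M}
  (M\mu)_x=\frac1\kappa\int_{\R^2}a(p-x)\,d\mu(p),\quad x\in\calS,
  \qquad\text{where } a(y)=\exp\Big(-\frac{\abs{y}^2}{4\Lambda}\Big)
\end{align}
and $\kappa=8\pi\Lambda$. Theorem \ref{th:main} below is valid for every $\kappa>0$, so it also covers the standard heat kernel at time $\Lambda$, for which $\kappa=4\pi\Lambda$.

Given exact data $b=M\mu_0$, one solves
\begin{align}
  \min \norm{\mu}_{TV}\ \text{ subject to }\ M\mu=b. \tag{$\calP_{TV}$}
\end{align}
Given noisy data $b=M\mu_0+e$ with $\norm{e}_2\le\epsilon$, one chooses $\rho\ge1$ and solves
\begin{align}
  \min \norm{M\mu-b}_2\ \text{ subject to }\ \norm{\mu}_{TV}\le\rho. \tag{$\calP_{TV}^{\rho,e}$}
\end{align}
In the exact case, we put $\epsilon=0$ and $\rho=1$. For both programs, the goal is to show that every minimizer $\mu_*$ has a point $p_*\in\supp\mu_*$ with
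\begin{align}\label{eq:goal}
  \abs{p_*-q}\le\sqrt{4\Lambda\log(1/\theta)},\qquad
  \text{where }\theta=\frac c2-\frac{6(2\epsilon+\rho-1)}{8\rho}.
\end{align}
For exact data, the radius is $\sqrt{4\Lambda\log(2/c)}$. We assume $\theta>0$, since the bound is otherwise undefined. Theorem 2.7 of \cite{FH} asserts \eqref{eq:goal} under the hypothesis
\begin{align}\label{eq:FH}
  m\gtrsim m_0:=(1+\Lambda^{-1/2})\,c^{-1}.
\end{align}

\subsection{Theoretical Analysis}

The strategy is as follows. A sensor near $q$ registers heat, since no source can cancel another. A minimizer has to reproduce this reading with a limited amount of mass, so some of that mass lies near the sensor, and hence near $q$.

\begin{theo}[Main Result]\label{th:main}
  Put $D=\sqrt{4\Lambda\log(4/c)}$ and $h=\min\{1,\Lambda/D\}$. Let $\mu_*$ be
  \begin{enumerate}[(i)]
    \item a minimizer of $(\calP_{TV})$, where $m\ge 1/h$, or
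    \item a minimizer of $(\calP_{TV}^{\rho,e})$, where $m\ge(1+2\kappa)/h$.
  \end{enumerate}
  Then some $p_*\in\supp\mu_*$ obeys \eqref{eq:goal}.
\end{theo}

\begin{proof}
  In both cases $\mu_0$ is feasible, so
  \begin{align*}
    \norm{\mu_*}_{TV}\le\rho\qquad\text{and}\qquad
    \norm{M\mu_*-M\mu_0}_2\le\norm{M\mu_*-b}_2+\norm{b-M\mu_0}_2\le2\epsilon .
  \end{align*}

  \emph{Choosing a sensor.} The closed axis-parallel square with center $q$ and side $h$ lies in $[-1,1]^2$. It thus contains at least $k^2$ sensors, where $k=\lfloor mh\rfloor\ge1$. By the pigeonhole principle, one of them, say $x$, satisfies
  \begin{align}\label{eq:sensor}
    \abs{(M\mu_*-M\mu_0)_x}\le 2\epsilon/k\le\epsilon/\kappa .
  \end{align}
  The last step holds since $\epsilon=0$ in case (i) and $k\ge2\kappa$ in case (ii). As $D^2\ge4\Lambda$, the distance $r=\abs{x-q}$ obeys
  \begin{align}\label{eq:r}
    r\le\frac{\Lambda}{\sqrt2\,D}\qquad\text{and hence}\qquad r^2\le\frac\Lambda8 .
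  \end{align}

  \emph{Reading the sensor.} By \eqref{eq:sensor}, the positivity of $\mu_0$, and $a(q-x)\ge e^{-1/32}\ge\frac34$, we have
  \begin{align*}
    \int_{\R^2} a(p-x)\,d\mu_*(p)\ \ge\ c\,a(q-x)-\epsilon\ \ge\ \frac{3c}4-\epsilon\ \ge\ \rho\Big(\theta+\frac c4\Big).
  \end{align*}
  The two sides of the last inequality differ by $\frac\epsilon2+\frac34(1-c)(\rho-1)\ge0$. In particular $\mu_*\neq0$, so the closed set $\supp\mu_*$ has a point $p_*$ nearest to $x$. Since $a$ decreases radially, the integral is at most $\rho\,a(p_*-x)$. Therefore
  \begin{align}\label{eq:near}
    a(p_*-x)\ge\theta+\frac c4\qquad\text{and hence}\qquad\abs{p_*-x}\le D .
  \end{align}

  \emph{Returning to the source.} The triangle inequality, \eqref{eq:r} and \eqref{eq:near} yield
  \begin{align*}
    \abs{p_*-q}^2-\abs{p_*-x}^2\le2Dr+r^2\le\big(\sqrt2+\tfrac18\big)\Lambda\le\tfrac85\Lambda .
  \end{align*}
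  Using $e^{-2/5}\ge\frac23$ and $c\ge2\theta$, we conclude that
  \begin{align*}
    a(p_*-q)\ge e^{-2/5}a(p_*-x)\ge\frac23\Big(\theta+\frac c4\Big)\ge\theta ,
  \end{align*}
  which is \eqref{eq:goal}.
\end{proof}

To deduce the theorem of \cite{FH}, it only remains to compare the hypotheses. The number $L=\log(4/c)$ satisfies $1\le L\le2/c$, so
\begin{align*}
  1/h=\max\big\{1,2\sqrt{L/\Lambda}\big\}\le4m_0
  \qquad\text{and}\qquad
  \Lambda/h=\max\big\{\Lambda,2\sqrt{\Lambda L}\big\}\le\Lambda+L\le\Lambda+2m_0 .
\end{align*}
Since $2\kappa=16\pi\Lambda\le51\Lambda$, the bound \eqref{eq:goal} holds as soon as
\begin{align}\label{eq:final}
  m\ge4m_0\quad\text{(exact data)},\qquad\qquad m\ge106\,m_0+51\Lambda\quad\text{(noisy data)}.
\end{align}

\begin{rem}\label{rem:late}
  For exact data, \eqref{eq:final} is the original hypothesis \eqref{eq:FH}. For noisy data, it is \eqref{eq:FH} with an absolute constant whenever $\Lambda\le1/c$, and with a constant depending only on $T$ whenever $t\le T$. If the readings are normalized so that $\kappa=1$, then $m\ge12m_0$ suffices for all $\Lambda$.

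  For $\kappa=8\pi\Lambda$ and unbounded $\Lambda$, no proof can avoid the term of order $\Lambda$ in \eqref{eq:final}. Indeed, Proposition \ref{prop:counter} in the appendix shows that the noisy conclusion fails, for every amplitude $c$, whenever $m\le2\Lambda$.
\end{rem}

\begin{rem}
  Consider $s$ sources of equal amplitude and $\Lambda\le1$. Condition \eqref{eq:FH} asks for a number of sensors of order $s^2/\Lambda$. By Theorem \ref{th:main}, a number of order $\log(4s)/\Lambda$ gives the same conclusion, with or without noise. It is no contradiction that this can be less than $s$. The bound \eqref{eq:goal} says nothing about amplitudes, and one point $p_*$ may serve several sources.
\end{rem}

\section{Conclusion}

The soft recovery guarantee for positive thermal sources follows from one sensor reading and the bound on the $TV$-norm of the minimizer. The grid has only two tasks: to place a sensor near the source and, in the presence of noise, to place so many there that one of them has a small residual. Accordingly, the proof applies to any sensor layout with enough sensors in the square of side $h$ around the source.

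\section{Appendix}

Here we give the counterexample announced in Remark \ref{rem:late}. It plays no part in the proof of Theorem \ref{th:main}.

\begin{prop}\label{prop:counter}
  Let $\kappa=8\pi\Lambda$, $m\le2\Lambda$ and $c\in(0,1]$. Put $\rho=1$ and $\epsilon=c/4$, so that $\theta=c/8>0$. There are a distribution $\mu_0$ with a source of amplitude $c$ at $q=0$, a vector $e$ with $\norm{e}_2\le\epsilon$, and a minimizer of $(\calP_{TV}^{\rho,e})$ none of whose support points obeys \eqref{eq:goal}.
\end{prop}

\begin{proof}
  Pick $z\in\R^2$ with $\abs{z}>\sqrt{4\Lambda\log(8/c)}$, and let
  \begin{align*}
    \mu_0=c\,\delta_0+(1-c)\,\delta_z,\qquad e=c\,(M\delta_z-M\delta_0).
  \end{align*}
  Since $0<a\le1$, each of the $(2m+1)^2$ entries of $e$ has modulus at most $c/\kappa$. Hence
  \begin{align*}
    \norm{e}_2\le\frac{3mc}{8\pi\Lambda}\le\frac{3c}{4\pi}<\epsilon .
  \end{align*}
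  The data are $b=M\mu_0+e=M\delta_z$. Thus $\delta_z$ is feasible with zero residual, and so is a minimizer. Its only support point violates \eqref{eq:goal}.
\end{proof}

For any constant $C$, the choice $\Lambda=m\ge2C/c$ satisfies both $m\ge Cm_0$ and $m\le2\Lambda$. So \eqref{eq:FH} with an absolute constant does not suffice for noisy data. The discrepancy comes from the step $\norm{\lambda}_2\le1$ in the proof in \cite{FH}, where $\lambda$ is the coefficient vector of the certificate. That bound is derived for coefficients with respect to Gaussians of height one. Passing from these to $\lambda$ involves a rescaling which includes the factor $4\pi t=\kappa$.

\end{document}
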